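# Permutation Weighting and Classifier Regret: A Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation weighting obtains balancing weights from a classifier that separates observed data from data with shuffled treatments. Its main guarantee, due to Arbour, Dimmery and Sondhi, bounds the bias of the weighted mean by the square root of the classifier's regret. We show that this guarantee is false as printed, for every loss it allows. We then prove a corrected bound with one integration and one use of the Cauchy–Schwarz inequality. The corrected bound keeps the square-root rate, allows unbounded weights, and has the best possible constant for the logistic, exponential and quadratic losses. It has one extra term, which vanishes after a normalization that never increases regret. Corrected variance, consistency and balance results follow.

## 1 Introduction

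Weighting estimators make an observational study resemble a randomized trial. The ideal weight $w$ is the density ratio between the trial distribution $Q$ and the observed distribution $P$. Arbour, Dimmery and Sondhi (2019), henceforth ADS, estimate it by the odds $\hat w$ of a binary classifier. Their main result, Proposition 4.1, asserts that

$$
\bigl|\mathbb E_Q[y]-\mathbb E_P[y\hat w]\bigr|\;\le\;2\,\mathbb E_P|y|\,\sqrt{\frac{\operatorname{reg}}{g''(1)}}, \tag{1}
$$

where $\operatorname{reg}$ is the regret of the classifier and $g$ is the Bregman generator of its loss.

**Inequality (1) is false, so what we prove is a corrected statement.** Take $P=Q$, $y\equiv1$, the logistic loss, and a classifier that always outputs $0.9$. Then $\hat w=9$, $\operatorname{reg}=\log(5/3)$ and $g''(1)=1/2$. The left side of (1) is $8$, and the right side is about $2.02$.

The obstacle is that regret charges too little for large overestimates of the weights. Underestimates are easier to control, because they lie in $[0,w]$, an interval that does not depend on the classifier. If the fitted weights average at most one, the total overestimate is at most the total underestimate. For such weights, the usual losses and $0\le y\le1$, this observation gives

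$$
\bigl|\mathbb E_Q[y]-\mathbb E_P[y\hat w]\bigr|\;\le\;2\sqrt{\mathbb E_P\!\left[\frac{\operatorname{reg}}{g''(w)}\right]}. \tag{2}
$$

Our contributions are:

1. A **short, self-contained proof** of a corrected bias bound, with a sharp constant.
2. A **normalization of the weights** that makes the estimator consistent under the assumptions of ADS, for every loss they allow.
3. **Counterexamples** to the printed bias, variance, consistency and balance statements.

Sections 2 and 3 set up the problem. Section 4 states the results, and Section 5 relates them to earlier work. Section 6 gives the counterexamples. The propositions are proved in the appendix, where Section A.1 contains the entire proof of the bias bound.

## 2 Problem Statement and Related Work

Let $Z=(A,X)$ consist of a treatment of any type and covariates, and let $y$ be a real outcome. Write $P$ for the observed law of $Z$ and $Q$ for a target law. The conditional law of $y$ given $Z$ is the same under both, and $\mathbb E_Q|y|<\infty$. We write $u\vee v=\max(u,v)$ and $u_+=u\vee0$, and set $0\cdot\infty=0/0=0$.

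The causal assumptions are those of ADS.

**A1 (Ignorability).** Each potential outcome $Y(a)$ is independent of $A$ given $X$.

**A2 (Positivity).** $Q$ has a density $w$ with respect to $P$.

### 2.1 Balance

For feature maps $\phi$ and $\psi$, put $h=\phi(A)\otimes\psi(X)$. ADS call $\|\mathbb E_P[h\hat w]-\mathbb E_Q[h]\|_p$ the *functional discrepancy* of $\hat w$. It measures imbalance when $Q$ is the product of the marginals of $A$ and $X$.

### 2.2 Importance Weighting

By A2, $\mathbb E_P[w]=1$ and $\mathbb E_Q[y]=\mathbb E_P[yw]$. The bias of an estimated weight is therefore

$$
\operatorname{bias}(\hat w)=\mathbb E_P[y\hat w]-\mathbb E_Q[y]=\mathbb E_P[y(\hat w-w)].
$$

For the product target, $w$ is the stabilized inverse propensity weight of Robins (1997). Under A1, $\mathbb E_Q[y]$ is then the average of the dose-response function over the treatment distribution. This interpretation is our only use of A1. All results hold for a general target $Q$.

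## 3 Permutation Weighting

Give label $0$ to draws from $P$ and label $1$ to draws from $Q$, in equal proportions. In permutation weighting, the second sample is made by shuffling the treatments. The true class probability is $\eta=w/(1+w)$. A classifier is a measurable function $\hat\eta$ of $Z$ with values in $[0,1)$, and its weights are $\hat w=\hat\eta/(1-\hat\eta)$.

**A3 (Loss).** The loss $(\lambda_0,\lambda_1)$ is nonnegative and strictly proper. It is finite and twice differentiable on $(0,1)$, and is extended to the endpoints by its limits.

**A4 (Classifier error).** The error $\hat\eta_n-\eta$ is $O(n^{-\epsilon})$ for some $\epsilon>0$.

We assume A2 and A3 throughout. ADS do not specify a norm in A4. Our consistency result needs only convergence in $P$-probability, and our counterexample to consistency satisfies A4 in the supremum norm.

The regret $\operatorname{reg}$ is the risk $\frac12\mathbb E_P[\lambda_0(\hat\eta)]+\frac12\mathbb E_Q[\lambda_1(\hat\eta)]$ minus its minimum over classifiers. The factor $\frac12$ follows the appendix of ADS. Their main text omits it, which affects neither the validity of our upper bounds nor the counterexamples. Their displayed risk also exchanges the two labels; we follow the labels that define their weights.

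On the odds scale, define

$$
\ell_j(v)=\lambda_j\!\left(\frac v{1+v}\right),\qquad \ell(u,v)=\ell_0(v)+u\,\ell_1(v),\qquad g(u)=-\ell(u,u).
$$

This $g$ is the generator defined in Appendix B of ADS.

## 4 Properties

The bounds involve three quantities:

$$
m(u)=\inf_{0<t\le u}g''(t),\qquad V=\mathbb E_P\!\left[\frac1{m(w)}\right],\qquad \delta=\bigl(\mathbb E_P[\hat w]-1\bigr)_+,
$$

with $m(0)=\infty$. For the usual losses $g''$ is decreasing, so $m=g''$ on $(0,\infty)$. The constant $V$ does not depend on the classifier. Each bound is asserted when the quantities on its right side are finite. For a trained classifier, we condition on the training data.

### 4.1 Estimation

**Proposition 1 (Bias).** *For every classifier:*

*(a) For any outcome,*

$$
|\operatorname{bias}(\hat w)|\le2\sqrt{\mathbb E_P\!\left[\frac{y^2}{m(w\vee\hat w)}\right]\operatorname{reg}}.
$$

*(b) If $y$ takes values in an interval of length $r$ that contains $0$, then*

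$$
|\operatorname{bias}(\hat w)|\le r\left(2\sqrt{V\operatorname{reg}}+\delta\right).
$$

Part (b) is our replacement for (1), and (2) is a special case. Part (a) covers unbounded outcomes.

Section 6 shows that regret cannot control $\delta$. We can, however, remove $\delta$ by adjusting a single number. For $c\ge0$ let

$$
T_c(v)=\ell_1^{-1}\bigl(\min\{\ell_1(v)+c,\ \ell_1(0)\}\bigr).
$$

The *normalized weights* are $\tilde w=T_c(\hat w)$, where $c\ge0$ is the smallest value with $\mathbb E_P[T_c(\hat w)]\le1$. For the logistic loss, this multiplies all predicted probabilities by $e^{-c}$.

**Proposition 2 (Normalization).** *The normalized weights exist, have mean $\min\{1,\mathbb E_P[\hat w]\}$, and have regret at most that of $\hat w$. Hence, for $y$ as in Proposition 1(b),*

$$
|\operatorname{bias}(\tilde w)|\le2r\sqrt{V\operatorname{reg}},
$$

*where $\operatorname{reg}$ is the regret of the original classifier.*

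The normalization can also be done on a sample. Let $\mathbb E_n$ denote the average over $n$ independent observations from $P$ that were not used in training.

**Proposition 3 (Variance and sampling error).** *Let $y$ be as in Proposition 1(b).*

*(a) If $\hat w\le M$, then*

$$
\operatorname{Var}\bigl(\mathbb E_n[y\hat w]\bigr)\le\frac1n\left(\sqrt{\mathbb E_Q[y^2w]}+2r\sqrt{\frac{\operatorname{reg}}{m(M)}}\right)^2.
$$

*(b) For any $\hat w$, let $\tilde w$ be normalized using $\mathbb E_n$ in place of $\mathbb E_P$. Then*

$$
\mathbb E\,\bigl|\mathbb E_n[y\tilde w]-\mathbb E_Q[y]\bigr|\le2r\left(\sqrt{V\operatorname{reg}}+\sqrt{\mathbb E_P[w^2]/n}\right).
$$

Consistency needs no condition on $m$ or $V$.

**Proposition 4 (Consistency).** *Suppose that $\hat\eta_n\to\eta$ in $P$-probability, as under A4, or that the regret of $\hat\eta_n$ tends to zero.*

*(a) $\mathbb E_P[y\hat w_n]\to\mathbb E_Q[y]$ for every bounded outcome if and only if $\mathbb E_P[\hat w_n]\to1$.*

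*(b) The normalized weights always satisfy $\mathbb E_P[y\tilde w_n]\to\mathbb E_Q[y]$ for every bounded outcome.*

### 4.2 Balance

**Corollary 1 (Imbalance).** *Let $h$ have $Q$-integrable coordinates $h_j$, and put $s_j=\mathbb E_P[h_j^2/m(w\vee\hat w)]^{1/2}$. For every $0<p\le\infty$, the functional discrepancy is at most $2\sqrt{\operatorname{reg}}\,\|(s_j)\|_p$. If each $h_j$ lies in an interval of length $r_j$ containing $0$, it is also at most $(2\sqrt{V\operatorname{reg}}+\delta)\,\|(r_j)\|_p$.*

*Proof.* Apply Proposition 1 to each coordinate, and use that $\|\cdot\|_p$ is monotone in the absolute values of the coordinates. ∎

### 4.3 Choosing among scoring rules

The loss determines which moment of the true weights enters the bound.

| Loss | $\lambda_1(q)=\lambda_0(1-q)$ | $g''(u)$ | $V$ |
|---|---|---|---|
| Exponential | $\sqrt{(1-q)/q}$ | $\frac12u^{-3/2}$ | $2\,\mathbb E_P[w^{3/2}]$ |
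| Logistic | $-\log q$ | $1/(u(1+u))$ | $1+\mathbb E_P[w^2]$ |
| Quadratic | $(1-q)^2$ | $2(1+u)^{-3}$ | $\frac12\mathbb E_P[(1+w)^3]$ |

These moments cannot be avoided.

**Proposition 5 (Sharpness).** *Let $P$ be atomless and $g''$ nonincreasing, and fix any target $Q$. Suppose that $|\operatorname{bias}(\hat w)|\le K\sqrt{\operatorname{reg}}$ for all $\{0,1\}$-valued outcomes and all classifiers with $\mathbb E_P[\hat w]=1$. Then $K\ge2\sqrt V$. In particular, no finite $K$ works if $V=\infty$.*

In the proof, $\mathbb E_P|y|$ tends to zero while the regret stays bounded and the bias tends to a positive limit. So the factor $\mathbb E_P|y|$ of (1) cannot be restored, even for weights of mean one.

## 5 Connections to Prior Work

ADS derive (1) from their Lemma B.1, which claims that $|w-\hat w|\le2\sqrt{\operatorname{reg}/g''(1)}$ at every point. Their argument writes the Bayes risk as an $f$-divergence and applies a Pinsker-type inequality of Gilardoni. That inequality controls the total variation distance between $P$ and $Q$, which does not involve the classifier. The last step treats this distance as a bound on $|w-\hat w|$, which it is not. Our proof uses neither $f$-divergences nor a Pinsker inequality.

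The ingredients we use have the following sources. All are proved here.

- Lemma 1 is the regret identity of Menon and Ong (2016, Proposition 3), in integral form. They and Zellinger (2025) point out that the usual losses neglect large density ratios. Lemma 2 is a quantitative form of that observation.
- Proposition 1(a) is the standard curvature argument, and is closest to existing results. Kato and Teshima (2021) use it for strongly convex generators. Xu, Yu and Huang (2025) use it for the logistic loss, with a truncated estimator and sub-exponential $w$ and $1/w$. Both bound the $L_2$ error of the weights, which is more than the bias requires.
- Combining a quadratic lower bound with Cauchy–Schwarz follows a classical proof of Pinsker's inequality (see Tsybakov, 2009). Plaud et al. (2026) use Cauchy–Schwarz to bound the bias of inverse propensity weighting, and then design a loss to match the bound locally.
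- Comparing two densities through one side of their difference is the idea of Scheffé (1947).
- Proposition 2 is an instance of the Pythagorean inequality for Bregman projections (Bregman, 1967). Kull and Flach (2015) use such adjustments to match a classifier to a class prior.

What we add is to apply the curvature argument only where $\hat w<w$, and to let normalization control the rest. This removes truncation, tail splitting and strong convexity from the proof, and it gives the sharp constant. We are not aware of an earlier statement of Proposition 1(b) or Proposition 5, or of an earlier correction to (1).

## 6 Counterexamples

Each example uses the product target and works for every loss satisfying A3.

### 6.1 Bias

Let $A$ be a fair bit independent of $X\sim\mathrm{Unif}(0,1)$, so that $w=1$. Take $y\equiv1$ and $\hat w=1+k\,\mathbf 1\{X<1/k\}$. The bias is $1$ for every $k\ge1$, while the regret tends to zero by Lemma 2. Thus no function of the regret that tends to zero with it can bound the bias.

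Inequality (1) also fails for a classifier fitted by empirical risk minimization. Let $A$ and $X$ be independent fair bits. With positive probability, a sample of size $2k+2$ has one point in each cell with $a=x$ and $k$ points in each of the other two. The cross-product dataset of ADS gives every cell mass $1/4$. The unrestricted risk minimizer returns the empirical density ratio,

$$
\hat w=\frac{k+1}2\ \text{ if }a=x,\qquad \hat w=\frac{k+1}{2k}\ \text{ if }a\ne x.
$$

For $y\equiv1$ the bias is $(k-1)^2/(4k)$. The regret is $o(k)$ by Lemma 2, so (1) fails for large $k$, whatever constant is used.

### 6.2 Balance and variance

Proposition 4.4 of ADS bounds the functional discrepancy by a multiple of $\|\mathbb E_P[h]\|_p$. In the last example, take $h=(2A-1)(2X-1)$ and $k\ge2$. Then $\mathbb E_P[h]=0$, but the discrepancy is $(k^2-1)/(4k)>0$.

At zero regret, their Proposition 4.2 gives the variance bound $\mathbb E_Q[y^2]/n$. Its printed left side does not depend on $n$, so we read it, as their proof does, as the variance of the estimator. Let $X$ be a fair bit, and let $A$ equal $X$ with conditional probability $9/10$ and $1-X$ otherwise. Then $w$ is $5/9$ with probability $9/10$ and $5$ otherwise. For $y\equiv1$ and $\hat w=w$, the variance is $16/(9n)>1/n$.

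### 6.3 Consistency

Proposition 4.3 of ADS asserts that the raw weights are consistent for bounded outcomes under A1–A4. Let $X\sim\mathrm{Unif}(0,1)$ and $A\mid X\sim\mathrm{Bernoulli}(X)$, so that $w(1,x)=1/(2x)$. Put

$$
S_n=\{A=1,\ X<1/n\},\qquad \hat w_n=w+2n^2\,\mathbf 1_{S_n}.
$$

Off $S_n$ the classifier is exact. On $S_n$ we have $0\le\hat\eta_n-\eta\le1/(1+w)\le2/n$. So A4 holds uniformly, and the regret tends to zero by Lemma 2. But $P(S_n)=1/(2n^2)$, so for $y=A$,

$$
\mathbb E_P[y\hat w_n]=\tfrac32\quad\text{for all }n,\qquad\mathbb E_Q[y]=\tfrac12.
$$

Dividing by the mean weight, as the Hájek estimator does, gives $3/4$ and is also inconsistent. The normalization of Proposition 2 restores consistency, by Proposition 4.

## 7 Conclusion

The printed guarantees for permutation weighting fail, but the principle behind them holds once the weights are normalized. Regret controls how far the weights fall short, and normalization then controls how far they overshoot. For bounded outcomes and features, this bounds bias and imbalance by the square root of the regret. The curvature of the loss enters at the true weights rather than at $1$.

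## Appendix A: Proofs of Propositions

### A.1 The bias bound

Put $B(u,v)=\ell(u,v)-\ell(u,u)$.

**Lemma 1.** *We have $g''=-\ell_1'\ge0$ on $(0,\infty)$, and*

$$
B(u,v)=\int_u^v(t-u)\,g''(t)\,dt\quad(u,v\ge0),\qquad 2\operatorname{reg}=\mathbb E_P[B(w,\hat w)].
$$

*Proof.* Properness says that $\ell(u,\cdot)$ is minimized at $u$. So $g=\sup_v\{-\ell(\cdot,v)\}$ is convex, and $\ell_0'(t)+t\ell_1'(t)=0$ for $t>0$. It follows that $g'=-\ell_1$ and $\partial_t\ell(u,t)=(t-u)g''(t)$. Integrate from $u$ to $v$, taking a monotone limit if an endpoint is $0$.

Twice the risk equals $\mathbb E_P[\ell(w,\hat w)]$. This is minimized at $\hat w=w$, where it is at most $\ell_0(1)+\ell_1(1)<\infty$. Subtracting gives the last identity. ∎

**Proof of Proposition 1.** Between $u$ and $v$ we have $g''\ge m(u\vee v)$. Lemma 1 therefore gives

$$
m(u\vee v)\,(u-v)^2\le2B(u,v). \tag{3}
$$

By (3) and Cauchy–Schwarz, for any random variable $f$,

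$$
\mathbb E_P\bigl|f\,(w-\hat w)\bigr|\le2\sqrt{\mathbb E_P\!\left[\frac{f^2}{m(w\vee\hat w)}\right]\operatorname{reg}}.
$$

Taking $f=y$ proves (a). Taking $f=\mathbf 1\{\hat w<w\}$ gives

$$
D:=\mathbb E_P[(w-\hat w)_+]\le2\sqrt{V\operatorname{reg}}.
$$

Also $\mathbb E_P[(\hat w-w)_+]=D+\mathbb E_P[\hat w]-1\le D+\delta$. Let $-\alpha\le y\le\beta$ with $\alpha,\beta\ge0$ and $\alpha+\beta=r$. Then

$$
y(\hat w-w)\le\beta(\hat w-w)_++\alpha(w-\hat w)_+,
$$

and the same holds for $-y$ with $\alpha$ and $\beta$ exchanged. Taking expectations gives

$$
|\operatorname{bias}(\hat w)|\le r(D+\delta), \tag{4}
$$

which proves (b). ∎

*Remark.* Only (3) was used, so Proposition 1 also holds with the largest $m$ satisfying (3), namely

$$
m(u)=\inf_{0\le v<u}\frac{2\min\{B(u,v),B(v,u)\}}{(u-v)^2}.
$$

This is positive whenever $g''(u)>0$, because the ratio tends to $g''(u)$ as $v\uparrow u$ and the numerator grows as $v$ decreases. This version is useful for losses whose curvature vanishes somewhere below $u$.

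### A.2 Normalization, variance and consistency

**Proof of Proposition 2.** By strict properness, $g''$ vanishes on no interval. So $\ell_1$ is a continuous decreasing bijection from $[0,\infty)$ onto $(L,\ell_1(0)]$, for some $L\ge0$. Hence $T_c(v)$ is continuous in each argument, and decreases from $v$ to $0$ as $c$ runs from $0$ to $\infty$. For fixed $c>0$ it is bounded by $\ell_1^{-1}(\min\{L+c,\ell_1(0)\})$.

If $\mathbb E_P[\hat w]\le1$, then $c=0$ and $\tilde w=\hat w$. Otherwise, by dominated and monotone convergence, $c\mapsto\mathbb E_P[T_c(\hat w)]$ is continuous on $(0,\infty)$, with limits $\mathbb E_P[\hat w]>1$ and $0$. So there is a smallest $c$ at which it equals $1$.

For this $c$, and assuming as we may that the regret is finite,

$$
B(w,\hat w)-B(w,\tilde w)=\int_{\tilde w}^{\hat w}(t-w)g''(t)\,dt\ \ge\ (\tilde w-w)\int_{\tilde w}^{\hat w}g''(t)\,dt\ \ge\ c\,(\tilde w-w).
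$$

The last integral equals $c$ if $\tilde w>0$. If $\tilde w=0$, it is at most $c$ and $\tilde w-w\le0$, so the final inequality holds in both cases. The right side has mean zero, so the regret does not increase. Now apply Proposition 1(b) to $\tilde w$, for which $\delta=0$. ∎

**Proof of Proposition 3.** (a) The variance is at most $\mathbb E_P[y^2\hat w^2]/n$, and $|y|\hat w\le|y|w+r(\hat w-w)_+$. By (3), $\mathbb E_P[(\hat w-w)_+^2]\le4\operatorname{reg}/m(M)$. The triangle inequality in $L_2(P)$ finishes the proof.

(b) The proofs of Propositions 1 and 2 apply to the empirical distribution, with $\mathbb E_n[w]$ in place of $1$ and $\frac12\mathbb E_n[B(w,\hat w)]$ in place of the regret. They give $w^*=T_{c^*}(\hat w)$ with $\mathbb E_n[w^*]=\min\{\mathbb E_n[w],\mathbb E_n[\hat w]\}$ and

$$
\bigl|\mathbb E_n[y(w^*-w)]\bigr|\le r\sqrt{2\,\mathbb E_n[1/m(w)]\ \mathbb E_n[B(w,\hat w)]}.
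$$

(If $\mathbb E_n[w]=0$, take $w^*=0$.) By Cauchy–Schwarz, the right side has expectation at most $2r\sqrt{V\operatorname{reg}}$.

Since $T_c$ is monotone in $c$, the difference $\tilde w-w^*$ has constant sign. Therefore

$$
\bigl|\mathbb E_n[y(\tilde w-w^*)]\bigr|\le r\,\bigl|\mathbb E_n[\tilde w]-\mathbb E_n[w^*]\bigr|\le r\,\bigl|1-\mathbb E_n[w]\bigr|.
$$

This term and $|\mathbb E_n[yw]-\mathbb E_Q[y]|$ each have expectation at most $r\sqrt{\mathbb E_P[w^2]/n}$. Add the three bounds. ∎

**Proof of Proposition 4.** Either hypothesis gives $\hat w_n\to w$ in $P$-probability. Under the first, this is continuity of the odds on $[0,1)$. Under the second, every subsequence has a further subsequence along which $B(w,\hat w_n)\to0$ almost surely. Along it $\hat w_n\to w$ almost surely, because $B(u,v)$ strictly increases as $v$ moves away from $u$.

(a) Since $(w-\hat w_n)_+\le w$, dominated convergence gives $\mathbb E_P[(w-\hat w_n)_+]\to0$. Sufficiency follows from (4), whose proof does not use $V$. For necessity, take $y\equiv1$.

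(b) Fix $c>0$. The map $T_c$ is bounded and continuous, and $T_c(v)<v$ for $v>0$. So $\mathbb E_P[T_c(\hat w_n)]\to\mathbb E_P[T_c(w)]<1$, and hence $\tilde w_n\ge T_c(\hat w_n)$ for large $n$. It follows that

$$
\limsup_n\ \mathbb E_P[(w-\tilde w_n)_+]\le\mathbb E_P[w-T_c(w)].
$$

The right side tends to zero as $c\downarrow0$. Apply (4) with $\delta=0$. ∎

### A.3 Lower bounds

**Lemma 2.** *Let $\varepsilon(M)=\sup_{v\ge M}\ell_0(v)/v$ for $M>0$. Then $\varepsilon(M)\to0$ as $M\to\infty$. If $\hat w\ge w\vee M$ on a set $S$, then*

$$
\mathbb E_P[\mathbf 1_S\,B(w,\hat w)]\le\varepsilon(M)\,\mathbb E_P[\mathbf 1_S\,\hat w].
$$

*Proof.* Since $\ell_1\ge0$, we have $\int_1^\infty g''\le\ell_1(1)<\infty$. By dominated convergence,

$$
\frac{\ell_0(v)-\ell_0(1)}v=\int_1^v\frac tv\,g''(t)\,dt\longrightarrow0\qquad(v\to\infty).
$$

For $v\ge u$ we have $B(u,v)\le\ell_0(v)$, because $\ell_1$ decreases and $\ell_0\ge0$. This gives the second claim. ∎

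**Proof of Proposition 5.** Since $g''$ is nonincreasing and vanishes on no interval, it is positive. Choose $k$ so that $G=\{1/k\le w\le k\}$ has positive probability. Let $f=1/g''(w)$ on $G$ and $f=0$ elsewhere, and put $V_k=\mathbb E_P[f]$. Fix $t>0$ small enough that $tf\le w/2$.

For small $p>0$, choose $S\subset G$ with $P(S)=p$, and put $b=t\,\mathbb E_P[f\mathbf 1_{S^c}]$. Define

$$
y=\mathbf 1_S,\qquad\hat w=\begin{cases}w+b/p&\text{on }S,\\ w-tf&\text{off }S.\end{cases}
$$

Then $\mathbb E_P[\hat w]=1$ and the bias is $b$. As $p\to0$, we have $b\to tV_k$, and by Lemma 2 the contribution of $S$ to the regret vanishes. The assumed bound therefore gives

$$
tV_k\le K\sqrt{\tfrac12\,\mathbb E_P[B(w,w-tf)]}.
$$

The function $g''=-\ell_1'$ is uniformly continuous on $[1/(2k),k]$. By Lemma 1, $\mathbb E_P[B(w,w-tf)]=(1+o(1))\,t^2V_k/2$ as $t\to0$. Hence $K\ge2\sqrt{V_k}$. Finally, $V_k\uparrow V$ as $k\to\infty$. ∎
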